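\documentclass[12pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\eref[1]{$(\ref{#1})$}
\newcommand\jump{\mathop{\rm jump}}
\newcommand\R{{\mathbf{R}}}
\renewcommand\d{{\mathbf{d}}}
\newcommand\e{{\mathbf{e}}}
\newcommand\g{{\mathbf{g}}}
\newcommand\m{{\mathbf{m}}}
\newcommand\p{{\mathbf{p}}}
\renewcommand\r{{\mathbf{r}}}
\renewcommand\u{{\mathbf{u}}}
\renewcommand\v{{\mathbf{v}}}
\newcommand\w{{\mathbf{w}}}
\newcommand\x{{\mathbf{x}}}
\newcommand\y{{\mathbf{y}}}
\newcommand\z{{\mathbf{z}}}
\newcommand\0{{\mathbf{0}}}

\title{A secant method of optimal robustness for nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We modify Vavasis's iterated change of basis by controlling its
determinant. The result is a secant method for any Armijo--Wolfe line
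search, and it still reduces to linear conjugate gradient. For any
$M<(3+\sqrt5)/2$, with suitable parameters, it minimizes every convex
function with bounded level sets whose slope along rays from a
minimizer jumps by factors of at most $M$. For $M>(3+\sqrt5)/2$, no
secant method has this property. The method takes
$O(n\log(1/\epsilon))$ iterations on norms, convex polynomials of fixed
degree and $\ell_p$ regression, with logarithmic dependence on
conditioning. It also converges linearly, without restarts, near
nondegenerate nonsmooth minimizers of strongly convex functions.
\end{abstract}

\section{Iterated change of basis with controlled volume}

Let $f:\R^n\rightarrow\R$ be locally Lipschitz and bounded below, and
let $\partial f$ be its Clarke subdifferential, which is the usual
subdifferential when $f$ is convex. The following algorithm for
minimizing $f$ has parameters $0<c_1<c_2<1$ and $\rho>1$. It starts
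from a point $\x_0$, a nonzero $\g_0\in\partial f(\x_0)$ and the matrix
$L_0=I$.
\begin{tabbing}
++++\=++\=++\=++\=\kill
\> {\bf Algorithm 1} \\
{[1]}\>for $k=0,1,\ldots$ \\
{[2]}\>\>$\p_k:=-L_k^T\g_k$; \ $\m_k:=L_k\p_k$; \\
{[3]}\>\>Find $\alpha_k\ge0$, $\x_{k+1}=\x_k+\alpha_k\m_k$ and
$\g_{k+1}\in\partial f(\x_{k+1})$ \\
\>\>\>satisfying \eref{eq:wolfe}, and stop if $\g_{k+1}=\0$; \\
{[4]}\>\>$\r_k:=-L_k^T\g_{k+1}$; \ $\theta_k:=\p_k^T\r_k/\|\p_k\|^2$; \\
{[5]}\>\>$\u_k:=(\r_k-\theta_k\p_k)/(1-\theta_k)$; \\
{[6]}\>\>$\beta_k:=$ the positive root of
$\rho^2\beta^4=\theta_k^2\beta^2+\|\u_k\|^2/\|\p_k\|^2$; \\
{[7]}\>\>$l_k:=I+\p_k(\u_k+(\beta_k-1)\p_k)^T/\|\p_k\|^2$; \\
{[8]}\>\>$L_{k+1}:=L_kl_k$; \\
{[9]}\> end
\end{tabbing}
Line [2] takes the steepest descent direction of $\w\mapsto f(L_k\w)$
and maps it back to the original coordinates. Since
$\g_k^T\m_k=-\|\p_k\|^2$, the Armijo--Wolfe conditions in line [3] read
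\begin{equation}
f(\x_{k+1})\le f(\x_k)-c_1\delta_k,\qquad
\g_{k+1}^T\m_k\ge-c_2\|\p_k\|^2,
\label{eq:wolfe}
\end{equation}
where $\delta_k=\alpha_k\|\p_k\|^2=\g_k^T(\x_k-\x_{k+1})$. Lines
[4]--[8] make a rank-one change of basis. They do not involve
$\alpha_k$, so a step of length zero at a nondifferentiable point is
harmless. Apart from the line search, an iteration costs $O(n^2)$
operations, or $O(kn)$ if $L_k$ is stored as a product. Statements about
infinite sequences below assume that the algorithm does not stop.

The scheme comes from Vavasis \cite{Vavasis}. With an exact line search
on a smooth function, $\theta_k=0$ and $\u_k=\r_k$, and replacing line
[6] by $\beta_k:=1$ gives his method. He proved that it then satisfies
the secant condition and agrees with conjugate gradient on quadratics.
He also observed that it solved nondifferentiable mesh problems on which
BFGS and DFP stagnated. This raises the question of how much
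nondifferentiability a secant method can tolerate.

The answer involves the golden ratio $\varphi$. Define $\omega>1$ and
$M_\omega>1$ by
$$\omega=\frac{\rho}{(1-c_2)^2},\qquad \omega(M_\omega-1)^2=M_\omega.$$
As $\rho\to1$ and $c_2\to0$, the number $M_\omega$ increases to
$\varphi^2=(3+\sqrt5)/2$. Sections~\ref{sec:limit} and \ref{sec:convex}
show that a kink cannot trap Algorithm 1 unless the slope jumps there by
a factor of at least $M_\omega$. Section~\ref{sec:barrier} shows that a
jump by any factor above $\varphi^2$ can trap all secant methods at
once. Rates of convergence are proved in Sections~\ref{sec:convex} and
\ref{sec:local}. First we check that the algorithm makes sense.

\begin{lemma}
\label{lem:basic}
Every line of Algorithm $1$ can be carried out, and
$$\det l_k=\beta_k>0,\qquad \|\p_{k+1}\|=\rho\beta_k^2\|\p_k\|.$$
\end{lemma}
\begin{proof}
Suppose $L_k$ is invertible, so that $\p_k\ne\0$. One admissible step is
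a minimizer of $f(\x_k+\alpha\m_k)+c_2\alpha\|\p_k\|^2$ over
$\alpha\ge0$. Comparison with $\alpha=0$ gives the first part of
\eref{eq:wolfe}. Comparison with larger $\alpha$ shows that the Clarke
derivative at $\x_{k+1}$ along $\m_k$ is at least $-c_2\|\p_k\|^2$, and
some subgradient attains this derivative.

For any admissible step, the second part of \eref{eq:wolfe} says that
$\theta_k\le c_2<1$. Since $\r_k\ne\0$, at least one of $\theta_k$ and
$\u_k$ is nonzero, so line [6] has exactly one positive root. Finally,
$\u_k^T\p_k=0$ gives $\det l_k=\beta_k$ and
$\p_{k+1}=l_k^T\r_k=\u_k+\theta_k\beta_k\p_k$. The norm of this vector
is $\rho\beta_k^2\|\p_k\|$ by line [6].
\end{proof}

\section{The secant condition and conjugate gradient}
\label{sec:secant}

Write $\y_k=\g_{k+1}-\g_k$. By a {\em secant method} we mean a line
search method with directions $\m_k=-H_k\g_k$, where each $H_k$ is
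symmetric positive definite and $H_{k+1}\y_k$ is a multiple of $\m_k$.
As in \cite{Vavasis}, the multiple need not be $\alpha_k$. The matrix
$H_{k+1}$ may depend on the whole history in any way.

For Algorithm 1 we have $H_k=L_kL_k^T$. Direct multiplication gives
$$L_k^T\y_k=(1-\theta_k)(\p_k-\u_k),\qquad
l_k^T(\p_k-\u_k)=\beta_k\p_k,\qquad l_k\p_k=\beta_k\p_k.$$
Hence $H_{k+1}\y_k=(1-\theta_k)\beta_k^2\m_k$, and Algorithm 1 is a
secant method whether or not the line search is exact.

We shall need the update of $B_k=H_k^{-1}$. Let $\Pi$ be the orthogonal
projection onto $\p_k^\perp$. Since $\Pi l_k=\Pi$,
$$l_k^T\left(\Pi+\frac{(\p_k-\u_k)(\p_k-\u_k)^T}{\beta_k^2\|\p_k\|^2}
\right)l_k=I.$$
With Lemma~\ref{lem:basic} this yields
\begin{equation}
B_{k+1}=\bar B_k+\frac{\rho\,\sigma_k}{(1-\theta_k)^2}\,\y_k\y_k^T
\preceq\bar B_k+\omega\sigma_k\y_k\y_k^T,
\label{eq:update}
\end{equation}
where
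$$\sigma_k=\frac1{\|\p_k\|\,\|\p_{k+1}\|},\qquad
\bar B_k=L_k^{-T}\Pi L_k^{-1}=B_k-\frac{\g_k\g_k^T}{\|\p_k\|^2}.$$
Note that $0\preceq\bar B_k\preceq B_k$ and $\bar B_k\m_k=\0$. Formula
\eref{eq:update} is the BFGS update with a different coefficient on
$\y_k\y_k^T$. The freedom to change that coefficient goes back to Huang
\cite{Huang} and Biggs \cite{Biggs}. The new ingredient is the choice
made in line [6].

Now let $f$ be a strictly convex quadratic and let the line search be
exact, which is consistent with \eref{eq:wolfe} when $c_1\le1/2$. The
proof in \cite{Vavasis} of equivalence to conjugate gradient carries
over. Suppose that $\x_0,\ldots,\x_k$ are the conjugate gradient
iterates, so that $\g_0,\ldots,\g_k$ are mutually orthogonal. As $l_j^T$
fixes every vector orthogonal to $\p_j$, we obtain successively
$\p_{j+1}=\u_j=-\g_{j+1}$ for $j<k$. Then $l_j\p_k=\p_k$ for $j\le k-2$,
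and so
$$\m_k=L_{k-1}l_{k-1}\p_k
=-\g_k+\frac{\|\g_k\|^2}{\|\g_{k-1}\|^2}\,\m_{k-1}.$$
This is the next conjugate gradient direction.

\section{Two estimates}

All of our convergence results come from bounding one quantity from both
sides. Suppose $\|\g_j\|\le G$ for all $j$, and put
$$W_k=1+4\omega G^2\sum_{j<k}\sigma_j.$$
The lower bound compares the determinant of $B_k$ with its size. This
device is familiar from Powell's analysis of BFGS \cite{Powell76} and
from Shor's space dilation methods \cite{Shor}, in which the determinant
changes by a fixed factor.

\begin{lemma}
\label{lem:growth}
For all $k$, $B_k\preceq W_kI$ and $W_k^n\ge\rho^k\|\g_0\|/G$.
\end{lemma}
\begin{proof}
The first claim follows from \eref{eq:update} and $\|\y_j\|\le2G$. Let
$\lambda$ be the least eigenvalue of $B_k$. By Lemma~\ref{lem:basic} and
the identity $\|\p_k\|^2=\g_k^TB_k^{-1}\g_k$,
\[\rho^k\|\g_0\|=\|\p_k\|\det B_k
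\le G\lambda^{-1/2}\cdot\lambda W_k^{n-1}\le GW_k^n.\qedhere\]
\end{proof}

For the upper bound we evaluate $B_k$ on test vectors
$\v_i,\v_{i+1},\ldots$, which the algorithm need not know. Suppose that
$$a_k:=\g_k^T\v_k>0,\qquad
\v_{k+1}=\v_k+\d_k+(\mbox{a multiple of }\m_k).$$
Fix $\eta>0$ and define
$$\Sigma_k=\eta\sum_{j=i}^{k-1}\sigma_ja_ja_{j+1},\qquad
\Phi_k=\v_k^TB_k\v_k-\frac{a_k^2}{2\|\p_k\|^2}+\Sigma_k,$$
$$q_k=\eta+\omega\,\frac{(\y_k^T\v_{k+1})^2}{a_ka_{k+1}}.$$

\begin{lemma}
\label{lem:potential}
For $k\ge i$ we have $\Phi_k\ge\Sigma_k$ and
$$\sqrt{\Phi_{k+1}}\le\max(1,q_k)\sqrt{\Phi_k}+\|\d_k\|\sqrt{W_k}.$$
\end{lemma}
\begin{proof}
Let $A_k=a_k/\|\p_k\|$. Then
$\Phi_k=\v_k^T\bar B_k\v_k+A_k^2/2+\Sigma_k$, which proves the first
claim. Next, $\sigma_ka_ka_{k+1}=A_kA_{k+1}$. Using \eref{eq:update} and
$\bar B_k\m_k=\0$, we get
\begin{eqnarray*}
\Phi_{k+1}&\le&(\v_k+\d_k)^T\bar B_k(\v_k+\d_k)
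+q_kA_kA_{k+1}-A_{k+1}^2/2+\Sigma_k\\
&\le&(\v_k+\d_k)^T\bar B_k(\v_k+\d_k)+q_k^2A_k^2/2+\Sigma_k.
\end{eqnarray*}
Take square roots, and apply the triangle inequality and
$\bar B_k\preceq W_kI$.
\end{proof}

The constant $M_\omega$ enters as follows. Given $1\le M<M_\omega$, set
\begin{equation}
\mu=(M-1)/\sqrt M,\qquad \eta=1-\omega\mu^2>0.
\label{eq:eta}
\end{equation}
Positive numbers $a,b$ whose ratio lies in $[1/M,M]$ satisfy
$|a-b|\le\mu\sqrt{ab}$. Thus $q_k\le1$ if the test vector is constant
and $a_k$, $a_{k+1}$ are within a factor $M$ of each other.

\section{Limit points}
\label{sec:limit}

This section describes where Algorithm 1 can come to rest. Neither
convexity nor piecewise smoothness is assumed.

\begin{theorem}
\label{thm:limit}
Suppose the iterates are bounded and $\x_{k+1}-\x_k\to\0$. Then there
are a cluster point $\bar\x$ and a vector $\g$ such that both $\g$ and
$M_\omega\g$ belong to $\partial f(\bar\x)$.
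\end{theorem}
\begin{proof}
Suppose not. At each cluster point $\bar\x$, the compact convex sets
$\partial f(\bar\x)$ and $M_\omega\partial f(\bar\x)$ are then disjoint.
Strict separation gives a vector $\v$ with
$$\max_{\g\in\partial f(\bar\x)}\g^T\v
<M_\omega\min_{\g\in\partial f(\bar\x)}\g^T\v.$$
The minimum must be positive, since $M_\omega>1$. After scaling $\v$ we
have $1<\g^T\v<M$ on $\partial f(\bar\x)$ for some $M<M_\omega$. By
upper semicontinuity, the same holds for all subgradients on an open
neighborhood of $\bar\x$. Finitely many such neighborhoods cover the set
of cluster points, and we may use one $M$ for all of them.

Fix an integer $N$. By the Lebesgue number lemma, for all large $i$ the
points $\x_i,\ldots,\x_{i+N}$ lie in a single one of these
neighborhoods. Use its vector $\v$ as a constant test vector, with
$\eta$ from \eref{eq:eta}. Then $q_k\le1$ for $i\le k<i+N$, so
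$$\eta\sum_{j=i}^{i+N-1}\sigma_j\le\Phi_{i+N}\le\Phi_i\le\|\v\|^2W_i.$$
Therefore $W_{i+N}\le CW_i$ for large $i$, with $C$ independent of $i$
and $N$. It follows that $\limsup W_k^{1/k}\le C^{1/N}$. For large $N$
this contradicts Lemma~\ref{lem:growth}.
\end{proof}

The conclusion says that either $\bar\x$ is stationary, or it has two
parallel subgradients whose lengths differ by the factor $M_\omega$. The
constant $\varphi^2$ itself is reached by letting the parameters vary,
with $c_2\to0$, $\rho_k\to1$ and $\prod\rho_k=\infty$. Indeed, if
$\x_k\to\bar\x$ and $\partial f(\bar\x)$ is disjoint from
$\varphi^2\partial f(\bar\x)$, then one test vector serves for the whole
tail and $W_k$ is bounded. This is impossible, because
Lemma~\ref{lem:growth} holds with $\prod_{j<k}\rho_j$ in place of
$\rho^k$.

We return to fixed parameters. The hypotheses of
Theorem~\ref{thm:limit} are automatic when $f$ is strictly convex and
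has a minimizer. The level sets are then bounded, and $\delta_k\to0$ by
\eref{eq:wolfe}. Any cluster point $(\x,\x',\g)$ of
$(\x_k,\x_{k+1},\g_k)$ has $f(\x')=f(\x)$, $\g\in\partial f(\x)$ and
$\g^T(\x'-\x)=0$, which forces $\x'=\x$.

For semialgebraic $f$, the theorem leaves only finitely many possible
values of $\lim f(\x_k)$. By \cite{BDLS}, $\R^n$ is a finite union of
semialgebraic manifolds on each of which $f$ is smooth and every
subgradient projects onto the gradient of the restriction. If $\g$ and
$M_\omega\g$ have the same projection, that gradient is zero, and a
smooth semialgebraic function has finitely many critical values. In
particular, Algorithm 1 converges locally to the minimizer of any
strictly convex semialgebraic function, however degenerate the minimizer
is.

The closest earlier result is Shor's theorem for a version of his
$r$-algorithm, which is not a secant method \cite{Shor}. For piecewise
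smooth $f$ and vanishing steps, it yields a point at which the active
gradients are linearly dependent. Gebken \cite{Gebken} reaches that
conclusion for quasi-Newton methods, under hypotheses on the eigenvalues
of $H_k$ that are supported by experiment.

\section{Specialization to convex functions}
\label{sec:convex}

Let $f$ now be convex with bounded level sets, and let $\x^*$ be a
minimizer. Write $\Delta(\x)=f(\x)-f(\x^*)$, $\Delta_k=\Delta(\x_k)$ and
$R=\|\x_0-\x^*\|$, and let $G$ bound the subgradients on the initial
level set. The next theorem bounds the number of iterations in terms of
the one-dimensional restrictions of $f$ to rays from $\x^*$. It requires
no smoothness across these rays.

\begin{theorem}
\label{thm:convex}
Let $1\le M<M_\omega$, $0<\tau\le1$ and $0<\epsilon\le\Delta_0$. Suppose
that whenever $\epsilon\le\Delta(\x)\le\Delta_0$ and $\v=\x-\x^*$,
\begin{equation}
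f(\x+\tau\v)-f(\x)\le M\,\bigl(f(\x)-f(\x-\tau\v)\bigr).
\label{eq:ray}
\end{equation}
Then $\Delta_k<\epsilon$ as soon as
$$k>Cn\left(\log\frac{2GR}{\Delta_0}
+\frac1\tau\log\frac{\Delta_0}{\epsilon}\right),$$
where $C$ depends only on $c_1$, $c_2$, $\rho$ and $M$.
\end{theorem}
\begin{proof}
Take $\v_k=\x_k-\x^*$, with $\mu$ and $\eta$ from \eref{eq:eta}. Then
$\d_k=\0$ and $a_k\ge\Delta_k$. Consider a step with
$\Delta_{k+1}\ge\epsilon$, and let
$$s=\bigl(f(\x_{k+1})-f(\x_{k+1}-\tau\v_{k+1})\bigr)/\tau.$$
Convexity and \eref{eq:ray} give $\Delta_{k+1}\le s\le a_{k+1}\le Ms$.
The old subgradient satisfies
$$f(\x)\ge f(\x_{k+1})-\delta_k+\g_k^T(\x-\x_{k+1})\quad\mbox{for all }\x.$$
Substituting $\x=\x_{k+1}\pm\tau\v_{k+1}$ shows that $\g_k^T\v_{k+1}$ is
within $\delta_k/\tau$ of some $b\in[s,Ms]$. With
$\pi=\delta_k/(\tau\Delta_{k+1})$, we therefore have
\begin{equation}
b\ge\Delta_{k+1},\qquad \frac1M\le\frac{a_{k+1}}{b}\le M,\qquad
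|\g_k^T\v_{k+1}-b|\le\pi\Delta_{k+1}.
\label{eq:b}
\end{equation}
It follows that $|\y_k^T\v_{k+1}|\le(\mu+\pi)\sqrt{a_{k+1}b}$. Also
$b\le(1+\pi)a_k$, because $\g_k^T\v_{k+1}\le a_k$ and
$\Delta_{k+1}\le a_k$. Since $\eta+\omega\mu^2=1$,
$$q_k\le\eta+\omega(\mu+\pi)^2(1+\pi)\le(1+\sqrt\omega\,\pi)^3.$$
By \eref{eq:wolfe}, $\pi\le(\Delta_k/\Delta_{k+1}-1)/(c_1\tau)$.
Bernoulli's inequality now gives
$$q_k\le(\Delta_k/\Delta_{k+1})^{E},\qquad E=3\sqrt\omega/(c_1\tau).$$

These factors telescope. If $\Delta_k\ge\epsilon$, then
Lemma~\ref{lem:potential} and $\Phi_0\le R^2$ imply
$$\eta\Delta_k^2\sum_{j<k}\sigma_j\le\Phi_k
\le R^2(\Delta_0/\Delta_k)^{2E}.$$
We insert this in Lemma~\ref{lem:growth} and use
$\|\g_0\|\ge\Delta_0/R$ to obtain
$$k\log\rho\le\log\frac{GR}{\Delta_0}
+n\log\left(1+\frac{4\omega G^2R^2}{\eta\Delta_0^2}
\Bigl(\frac{\Delta_0}{\epsilon}\Bigr)^{2E+2}\right).$$
As $GR\ge\Delta_0$, the stated bound follows.
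\end{proof}

For a nonoptimal point $\x$, define
$$\jump(\x)=\frac{\max\{\g^T(\x-\x^*):\g\in\partial f(\x)\}}
{\min\{\g^T(\x-\x^*):\g\in\partial f(\x)\}}.$$
This is the ratio of the one-sided slopes at $\x$ along the ray from
$\x^*$. It equals one wherever $f$ is differentiable.

\begin{corollary}
\label{cor:jump}
If $\sup\{\jump(\x):0<\Delta(\x)\le\Delta_0\}<M_\omega$, then
$\Delta_k\to0$.
\end{corollary}
\begin{proof}
Choose $M$ strictly between the supremum and $M_\omega$, and fix
$\epsilon>0$. The ratio of the two differences in \eref{eq:ray} is
continuous in $\x$ and decreases to $\jump(\x)$ as $\tau\downarrow0$. By
compactness, \eref{eq:ray} holds on
$\{\epsilon\le\Delta\le\Delta_0\}$ for some $\tau>0$.
\end{proof}

In many cases $\tau$ does not depend on $\epsilon$, so the convergence
is linear. Fix $M\in(1,M_\omega)$, and let $\psi(t)$ be the derivative
of $f(\x^*+t(\x-\x^*))$. By convexity, \eref{eq:ray} holds if
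$\psi(1+\tau)\le M\psi(1-\tau)$. This in turn holds with
$\tau=(1-1/M)/(2K)$ if, for some $K\ge1$,
\begin{equation}
\max_{[0,t]}\psi'\le K\psi(t)/t\qquad(0<t\le2).
\label{eq:markov}
\end{equation}
Here are four examples.

{\em Norms.} If $\Delta(\x)$ is any norm of $\x-\x^*$, polyhedral or
not, then \eref{eq:ray} holds with $\tau=1$.

{\em Convex polynomials of degree $d$.} Here $0\le\psi\le\psi(t)$ on
$[0,t]$. Markov's inequality, which says that
$\max|P'|\le d^2\max|P|$ on $[-1,1]$ for a polynomial $P$ of degree at
most $d$, gives \eref{eq:markov} with $K=d^2$.

{\em Regression,} $f(\x)=\|A\x-{\bf b}\|_p^p$ with $1<p<\infty$ and $A$
of full column rank. Since $\psi(0)=0$, the function $\psi$ is a
nonnegative combination of the functions
$\psi_b(t)=\int_0^t|b+s|^{p-2}ds$. The ratio
$\psi_b(1+\tau)/\psi_b(1-\tau)$ extends continuously to
$(b,\tau)\in[-\infty,\infty]\times[0,1/2]$ and equals one at $\tau=0$.
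So $\tau$ can be chosen to depend only on $p$ and $M$.

{\em Analytic convex functions.} For a unit vector $\e$, let
$\psi_\e(t)$ be the derivative of $f(\x^*+t\e)$. None of these functions
vanishes identically. By compactness there is a $d$ such that each has a
Taylor coefficient of order at most $d$ that is uniformly bounded away
from zero. For small $t$, the Taylor polynomial of degree $d$ thus has
maximum modulus at least $ct^d$ on $[0,t]$, while the remainder is
$O(t^{d+1})$ and has derivative $O(t^d)$. Markov's inequality gives the
inequality in \eref{eq:markov} for $\psi_\e$, with $K=3d^2$, for all
small $t$. On the remaining bounded range of $t$, $\psi_\e(t)$ is
bounded away from zero. The inequality is invariant under rescaling of
$t$, so \eref{eq:markov} holds on the initial level set for some $K$.

In the first three examples, the conditioning of the problem enters only
through the additive term $n\log(2GR/\Delta_0)$. In comparison, the
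standard global linear rates for BFGS assume a Lipschitz gradient and
strong convexity \cite{JJM}. Lewis and Overton \cite{LO} observed linear
convergence of BFGS on many nonsmooth problems, and proved it for the
Euclidean norm in the plane with exact line search. Guo and Lewis
\cite{GL} proved convergence for a class that includes the Euclidean
norm in any dimension.

\section{Linear convergence at a nonsmooth minimizer}
\label{sec:local}

Near the minimizer of a typical nonsmooth function the kinks are curved.
Rays from $\x^*$ cross them, and $\jump(\x)$ may be large. In this
section we handle that case by bending the test vectors.

Call $\x^*$ {\em nondegenerate} if, near $\x^*$,
$$f(\x)=h(\x)+S(F(\x)),$$
where $h$ and $F:\R^n\to\R^m$ are $C^2$, $F(\x^*)=\0$, the Jacobian
$J(\x^*)$ of $F$ is surjective, and $S$ is finite, convex and positively
homogeneous. This is a case of Shapiro's decomposability
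\cite{Shapiro}. It covers a maximum of $C^2$ functions whose active
gradients are affinely independent, and also a $C^2$ function plus the
$\ell_1$ norm. Strict complementarity is not required.

\begin{theorem}
\label{thm:local}
Let $f$ be strongly convex with a nondegenerate minimizer. There is an
$\epsilon_0>0$, depending only on $f$, such that if
$\Delta_i\le\epsilon_0$ for some $i$, then $\Delta_k\to0$ R-linearly.
\end{theorem}
\begin{proof}
Take $\x^*=\0$ and $f(\0)=0$, and assume that every $\Delta_k$ is
positive. Let $\nu>0$ satisfy
$f(\x')\ge f(\x)+\g^T(\x'-\x)+\nu\|\x'-\x\|^2$ for
$\g\in\partial f(\x)$. Near $\0$, each subgradient has the form
$$\g=\nabla h(\x)+J(\x)^T\w,\qquad\mbox{with }\ \w^TF(\x)=S(F(\x)).$$
Let $\w^*$ represent the zero subgradient at $\0$. By adding $\w^{*T}F$
to $h$ and subtracting the corresponding linear function from $S$, we
may assume that $\nabla h(\0)=\0$.

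With $J^+$ denoting the pseudoinverse, define
$$\z(\x)=J(\x)^+\bigl(J(\x)\x-F(\x)\bigr),\qquad \v(\x)=\x-\z(\x).$$
The map $\z$ is $C^1$, vanishes at $\0$, and has derivative $O(\|\x\|)$.
Since $J(\x)\v(\x)=F(\x)$, the number $\g^T\v(\x)$ is the same for all
$\g\in\partial f(\x)$. It equals
\begin{equation}
a(\x)=f(\x)+\xi(\x),\qquad \xi(\x)=\nabla h(\x)^T\v(\x)-h(\x).
\label{eq:euler}
\end{equation}
Here $\xi$ is $C^1$, $\nabla\xi(\x)=O(\|\x\|)$, and
$\xi(\x)=h(\x)+o(\|\x\|^2)$.

We claim that $f(\x)\le Ca(\x)$ near $\0$. The point
$\x'=2\x+J(\0)^+(2F(\x)-F(2\x))$ satisfies $\x'=2\x+O(\|\x\|^2)$ and
$F(\x')=2F(\x)+O(\|\x\|^3)$. Hence
$$\nu\|\x'\|^2\le f(\x')=4h(\x)+2S(F(\x))+o(\|\x\|^2)
=2a(\x)+o(\|\x\|^2).$$
So $a(\x)\ge\nu\|\x\|^2$ near $\0$, and the claim follows from
\eref{eq:euler}. Choose $\epsilon_0$ so that all these estimates hold on
$\{f\le\epsilon_0\}$.

Apply Lemma~\ref{lem:potential} with $\eta=1$, $\v_k=\v(\x_k)$ and
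$\d_k=\z(\x_k)-\z(\x_{k+1})$ for $k\ge i$. Below, $C$ stands for various
constants independent of $k$. Strong convexity and \eref{eq:wolfe} give
$$\nu\|\x_{k+1}-\x_k\|^2\le\delta_k\le(\Delta_k-\Delta_{k+1})/c_1,$$
and $\nu\|\x\|^2\le\Delta_k$ on the segment from $\x_k$ to $\x_{k+1}$.
Put
$$t_k=\sqrt{\Delta_k(\Delta_k-\Delta_{k+1})}\,/\,\Delta_{k+1}.$$
Then each of $\delta_k$, $\|\d_k\|$ and $|a_{k+1}-a_k|$ is at most
$Ct_k\Delta_{k+1}$. The identity
$$\y_k^T\v_{k+1}=a_{k+1}-a_k+\delta_k-\g_k^T\d_k$$
and the claim now show that $q_k\le1+Ct_k^2$.

Since $W_k\to\infty$, for large $k$ we have
$W_k\le C\sum_{j=i}^{k-1}\sigma_j$, and therefore
$\Delta_k^2W_k\le C\Sigma_k\le C\Phi_k$. For such $k$,
Lemma~\ref{lem:potential} becomes
$$\sqrt{\Phi_{k+1}}\le(1+Ct_k+Ct_k^2)\sqrt{\Phi_k}
\le(1+t_k)^{C}\sqrt{\Phi_k}.$$
Let $\lambda_k=\log(\Delta_k/\Delta_{k+1})$ and
$\Lambda_k=\log(\Delta_0/\Delta_k)$. We have
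$t_k\le e^{\lambda_k}\sqrt{\lambda_k}$, so
$\log(1+t_k)\le\lambda_k+\sqrt{\lambda_k}$. Summation and the
Cauchy--Schwarz inequality give
$$\log W_k\le\log(C\Phi_k/\Delta_k^2)
\le C\bigl(1+\Lambda_k+\sqrt{k\Lambda_k}\bigr).$$
The left side grows at least linearly in $k$ by
Lemma~\ref{lem:growth}. Hence $\liminf\Lambda_k/k>0$.
\end{proof}

The neighborhood in Theorem~\ref{thm:local} does not depend on the
matrix $L_i$ with which the algorithm enters it, so no restart is
needed. Local linear or nearly linear rates on related classes have been
proved for methods designed for nonsmooth functions by Han and Lewis
\cite{HL} and by Davis and Jiang \cite{DJ}. The latter work also covers
nonconvex functions. Both assume strict complementarity, and neither
method is a secant method.

\section{A barrier for all secant methods}
\label{sec:barrier}

We now prove that $\varphi^2$ cannot be replaced by a larger constant in
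Theorem~\ref{thm:limit} or Corollary~\ref{cor:jump}, whatever update is
used. The result applies to every secant method as defined in
Section~\ref{sec:secant}, including BFGS, DFP, limited-memory BFGS and
the method of \cite{Vavasis}.

The proof uses the classical fact that in two dimensions, with exact
line search, the secant condition determines the next direction.
Counterexamples built by prescribing the iterates are known for smooth
nonconvex functions; see Powell \cite{Powell84} and Diao \cite{Diao},
who treats a whole class of methods in the plane. Xie \cite{Xie} gives
convex nonsmooth examples on which BFGS fails.

\begin{theorem}
\label{thm:barrier}
Let $M'>M>\varphi^2$ and $0<c_1<c_2<1$, and let a starting point in
$\R^2$ and a matrix $H_0$ be given.

{\rm(a)} There is a strongly convex $f$ on which all secant methods with
exact line search generate the same sequence. The function is quadratic
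near each iterate, and each step satisfies the Armijo--Wolfe conditions.
The sequence converges to a nonoptimal point whose subdifferential is
the segment from $\g$ to $M\g$, for some $\g\ne\0$.

{\rm(b)} There is a convex $\hat f$ with bounded level sets and with
$\jump(\x)\le M'$ at all nonoptimal points, on which every secant method
can follow the same sequence to a nonoptimal point. Each step minimizes
$\hat f$ along the search line and satisfies the Armijo--Wolfe
conditions.
\end{theorem}
\begin{proof}
We first prescribe the gradients. The hypothesis $M>\varphi^2$ says that
$\kappa=M/(M-1)^2$ is less than one. Let $D={\rm diag}(1,-\kappa)$ and
$$\g_0=(M,M-1),\qquad \g_1=(1,M),\qquad \g_{k+2}=D\g_k.$$
One checks that $\g_2=M(\g_0-\g_1)/(M-1)$ and $\g_3=(\g_2-\g_1)/(M-1)$.
Applying powers of $D$, we find that
\begin{equation}
\g_{k+2}\mbox{ is a nonzero multiple of }\y_k\mbox{ for all }k.
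\label{eq:parallel}
\end{equation}
Let $\w=(1,M-1)$ and $\gamma=M^2-M+1$. Then
$\g_0^T\w=\g_1^T\w=\gamma$ and $\g_2^T\w=0$. Moreover,
$\gamma'=\sup_{j\ge2}\g_j^T\w$ is less than $\gamma$, because every
positive power of $-\kappa$ is at most $\kappa^2<1$. Fix $\chi$ with
$\max(c_1,\gamma'/\gamma)<\chi<1$.

Next we prescribe points and values. For small $b>0$ and
$0<\varepsilon\le\kappa^2$, let
$\zeta=\varepsilon\gamma(1+b)/(M(1-\varepsilon))$ and
$$\x_1=\w+(\zeta,0),\qquad \x_0=\x_1+b(M,-1),\qquad
\x_{k+2}=\varepsilon D^{-1}\x_k,$$
$$f_1=\chi\gamma,\qquad f_0=\chi\gamma(1+b),\qquad
f_{k+2}=\varepsilon f_k.$$
Then $\x_k\to\0$. The choice of $\zeta$ gives
$\g_2^T\x_1=M\zeta=\varepsilon\g_0^T\x_0=\g_2^T\x_2$, and clearly
$\g_1^T\x_0=\g_1^T\x_1$. Raising all indices by two multiplies
$\g_j^T\x_i$ and $f_i$ by $\varepsilon$. Hence
\begin{equation}
\g_{k+1}^T(\x_{k+1}-\x_k)=0\quad\mbox{for all }k.
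\label{eq:exact}
\end{equation}
The numbers $\delta_k=\g_k^T(\x_k-\x_{k+1})$ satisfy $\delta_0=b\gamma$
and $\delta_1=\gamma+O(\varepsilon)$, while $f_0-f_1=\chi b\gamma$ and
$f_1-f_2=\chi\gamma+O(\varepsilon)$. So for small $\varepsilon$,
$f_k-f_{k+1}\ge c_1\delta_k>0$ for all $k$.

To interpolate these data, consider
$\Gamma_{ij}=f_i-f_j-\g_j^T(\x_i-\x_j)$ for $i\ne j$. We have
$\Gamma_{01}=\chi b\gamma$ and $\Gamma_{10}=(1-\chi)b\gamma$. Uniformly
for $i\le1$ and $j\ge2$,
$$\Gamma_{ij}\ge\chi\gamma-\gamma'-O(b+\varepsilon),\qquad
\Gamma_{ji}\ge(1-\chi)\gamma-O(\varepsilon).$$
Fix $b$ and then $\varepsilon$ so small that all these numbers exceed
some $c>0$. The points are bounded, so there is a $\nu>0$ with
$\Gamma_{ij}\ge2\nu\|\x_i-\x_j\|^2$ whenever $\min(i,j)\le1$. Since
$\Gamma_{i+2,j+2}=\varepsilon\Gamma_{ij}$ and
$\|\varepsilon D^{-1}\|^2\le\varepsilon$, this inequality holds for all
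$i\ne j$. Similarly, $\Gamma_{ij}\ge c\,\varepsilon^{\min(i,j)/2}$.
Define
$$f(\x)=\sup_j\ \bigl\{f_j+\g_j^T(\x-\x_j)+\nu\|\x-\x_j\|^2\bigr\}.$$
This function is finite and strongly convex. At $\x_i$, the $i$th piece
exceeds all the others by at least $c\,\varepsilon^{i/2}/2$. The pieces
are uniformly Lipschitz on bounded sets, so $f$ equals the $i$th piece
near $\x_i$. In particular $f(\x_i)=f_i$ and $\nabla f(\x_i)=\g_i$.

Letting $i\to\infty$ shows that $f(\0)=0$ and that every piece is
negative at $\0$. The family of pieces becomes compact when we add its
two limits, $(1,0)^T\x+\nu\|\x\|^2$ and $(M,0)^T\x+\nu\|\x\|^2$. Only
these two are active at $\0$. Hence
$\partial f(\0)=[1,M]\times\{0\}$.

By an affine change of variables we can make $\x_0$ the given starting
point and $\x_1-\x_0$ the first search direction. This is possible
because $\delta_0>0$, so that some positive definite matrix maps $\g_0$
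to $\x_0-\x_1$. All the properties in the theorem are preserved by such
a change. Now suppose that a secant method is at $\x_k$ and that its
direction is a positive multiple of $\x_{k+1}-\x_k$. By \eref{eq:exact},
exact line search leads to $\x_{k+1}$. The secant condition and
\eref{eq:exact} give $\y_k^TH_{k+1}\g_{k+1}=0$. By \eref{eq:parallel},
the next direction is orthogonal to $\g_{k+2}$, and so it is parallel to
$\x_{k+2}-\x_{k+1}$. Both are descent directions, so they have the same
orientation. This proves (a).

For (b), let $\bar f$ be the same supremum with $\nu=0$. It has the same
values and gradients at the iterates, $\bar f(\0)=0$, and all its
subgradients lie in $[1,M]\times[-M,M]$. Take $K$ large and then
$\ell\ge4$ much larger. Put $\x^*=(-\ell,0)$, write $\x-\x^*=(s,t)$, and
define
$$N(\x)=|s|/2+K|t|-3\ell/4,\qquad \hat f=N+\Psi(\bar f-N).$$
Here $\Psi$ is a $C^1$ convex function with $\Psi(r)=0$ for $r\le-1$ and
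$\Psi(r)=r$ for $r\ge1$. Since $0\le\Psi'\le1$, $\hat f$ is a convex
nondecreasing function of the pair $(\bar f,N)$, and so it is convex. It
equals $\bar f$ near the iterates and near $\0$. We have $\hat f\ge N$
and
\begin{equation}
\bar f(\x)\le-\ell+M\max(s,0)+M|t|.
\label{eq:fbar}
\end{equation}
Therefore $\hat f(\x^*)=N(\x^*)$, the level sets of $\hat f$ are
bounded, and $\x^*$ is its only minimizer.

The subgradients of $\hat f$ at $\x$ are $\lambda\g+(1-\lambda)\g'$,
where $\g\in\partial\bar f(\x)$, $\g'\in\partial N(\x)$, and
$\lambda=\Psi'(\bar f(\x)-N(\x))$. The number
$\g'^T(\x-\x^*)=|s|/2+K|t|$ does not depend on $\g'$. Thus
$\jump(\x)=1$ if $\lambda=0$. If $\lambda>0$, then
$\bar f(\x)>N(\x)-1$, and \eref{eq:fbar} gives $Ms>(K-M)|t|$. In that
case $\g^T(\x-\x^*)$ lies between $(1-\vartheta)s$ and
$(M+\vartheta)s$, where $\vartheta=M^2/(K-M)$. Hence
$\jump(\x)\le(M+\vartheta)/(1-\vartheta)$, which is at most $M'$ for
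large $K$.
\end{proof}

\section{Concluding remarks}

Corollary~\ref{cor:jump} and Theorem~\ref{thm:barrier} together identify
a sharp threshold. Consider the convex functions with bounded level sets
whose jumps are at most $M$. A secant method that minimizes all of them,
for every choice of Armijo--Wolfe steps, exists if $M<\varphi^2$ and
does not exist if $M>\varphi^2$. The threshold is attained by steepest
descent with iterated change of basis, once the determinant is
controlled. We have not settled the case $M=\varphi^2$.

These results concern secant methods and are not new oracle bounds.
Cutting plane methods converge linearly on all convex functions
\cite{JLSW}. Our bounds count iterations rather than the function
evaluations inside the line search. We have not tested Algorithm 1
numerically, and we do not know whether it converges superlinearly on
smooth nonquadratic problems or whether Theorem~\ref{thm:local} holds
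without strong convexity.

\end{document}
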